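# The Compute-Optimal Frontier of a Pretraining–SFT–RL Perceptron Model over All Finetuning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel, Lee, Confavreux and Saxe introduced a Gaussian teacher–student model of pretraining, noisy supervised finetuning (SFT), and reinforcement learning (RL) from all-correct rewards. They optimized its compute allocation numerically for two fixed update rules. We solve the allocation problem over all finetuning algorithms, for a linear readout on frozen, whitened features, with the dimension sent to infinity first and the budgets second.

The key result is an all-or-nothing law. Let $e_S$ be the best error that the SFT data allow, $T$ the episode length, and $r$ the number of RL episodes per dimension. If $Te_S$ exceeds $\log r$ by a constant factor, no algorithm improves on $e_S$ at leading order. If it is smaller by a constant factor, an explicit algorithm reaches the Bayes error $e_B$ of the features at leading order, provided $rTe_B\to\infty$.

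From this we derive the frontier with its constants. At a fixed label price, an optimal pipeline with budget $B$ spends an explicit multiple of $B^{3/4}$ on finetuning, and that spending jumps from SFT to RL at a critical pass rate. With expensive labels and intermediate episode lengths, the optimal error drops by an unbounded factor at an explicit budget.

## 1 Introduction

A multistage pipeline divides one budget among unlabelled data, demonstrations and verifier feedback. The value of each depends on the others. Pretraining limits the accuracy that finetuning can reach, and SFT determines whether RL sees any reward.

Patel et al. [1] built a solvable model containing all three stages. Using approximately closed dynamics and a grid search, they found that SFT shortens the RL plateau, that noisy labels favour RL, and that the optimal RL share is non-monotonic in the budget. These findings concern two particular perceptron rules. A better learner could replay its data, learn from failed episodes, or give unlikely answers in order to explore. Their analysis therefore leaves open which trade-offs belong to the pipeline and which belong to the optimizer.

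**Contributions.** We answer this question in their model, at large budgets and in the high-dimensional limit. Our lower bounds allow any adaptive learner that returns a linear readout. Our matching algorithms use whitened features.

- **A sharp threshold for RL** (Theorem 1). RL gives nothing at leading order when $Te_S/\log r$ stays above one. When it stays below one and $rTe_B\to\infty$, RL closes the whole gap to $e_B$.
- **The frontier** (Theorem 2). We determine the optimal error whenever the budget is large compared with $T$ and with the price $\lambda$ of a label. For $\lambda\to\infty$ and $\log\lambda\ll T\ll\lambda\log\lambda$, it has a cliff. At fixed multiples of the budget beyond the cliff, omitting either SFT or RL loses an unbounded factor.
- **The allocation at a fixed label price** (Theorem 3). Finetuning receives order $B^{3/4}$, almost all of it spent on one stage. When that stage is RL and $T\gg\log B$, the required SFT is of order $T/\log B$, with an explicit constant.
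- **Repeated attempts** (Theorem 4). Choosing the number of attempts per prompt moves the threshold by an explicit constant $c_*\approx0.73$. A fixed group size cannot improve it.

## 2 Related Work

**Allocation across stages.** Shen et al. [2] fit an empirical pretraining–RL frontier, and Wang et al. [3] measure near-optimal SFT–RL annotation splits. Buna et al. [4] derive the optimal split for two-stage gradient descent in ridge regression. The model of [1] builds on the RL perceptron [5]. These works fix the training algorithm.

**Limits of outcome rewards.** Foster et al. [6] relate efficient exploration to the coverage of a base model. The closest lower bounds are those of Mousavi-Hosseini and Erdogdu [7]. They prove a base model barrier for worst-case distributions with a margin, tight up to logarithms, and they also study repeated attempts. We work with one natural distribution, locate the threshold with its constant, and determine the error on both sides. Threshold behaviour in RL has also been observed empirically [8].

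**Tools.** Optimal supervised perceptron learning was analysed by Opper and Haussler [9] and treated rigorously by Barbier et al. [10]. We use the entropy formula of [10] and the state evolution of generalized approximate message passing (GAMP) [11, 12]. Our score update adapts the optimal online rule of Kinouchi and Caticha [13]. We also use the van Trees method [14], the energy increment behind weak regularity [15], and the link between guessing and Rényi entropy [16]. The main new step is a lower bound for adaptive RL: frequent rewards would reveal an accurate readout, while rare rewards carry too little information to produce one.

## 3 Setup

### Pretraining

Fix $\rho,\Delta\in(0,1)$ and $\epsilon\in(0,1/2)$. Inputs are $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^D$, where $\Sigma=M_s+\Delta(I-M_s)$ and $M_s$ is an orthogonal projector of rank $d=\rho D$. The frozen encoder $P$ projects onto the top $d$ principal directions of $\alpha D$ unlabelled inputs. We take $\alpha\ge\alpha_0$, a large constant depending on $\rho,\Delta$.

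Finetuning observes $z\in\mathbb R^d$, which is $Px$ in coordinates that make its covariance the identity. Whitening is invertible, so our lower bounds also hold without it.

### Finetuning

The teacher is $w^*\sim\mathcal N(0,M_s)$, with labels $y^*=\operatorname{sgn}\langle w^*,x\rangle$. A unit readout $u\in\mathbb R^d$ has error $\operatorname{err}(u)=\Pr(\operatorname{sgn}\langle u,z\rangle\ne y^*)$. By [1], the limiting Bayes error of the features is

$$
e_B=a_0\alpha^{-1/2}+O(\alpha^{-1}),\qquad a_0=\frac{\Delta\sqrt{1-\rho}}{\pi(1-\Delta)}. \tag{1}
$$

**SFT:** The learner receives $sd$ independent examples, with each label flipped with probability $\epsilon$.

**RL:** The learner plays $rd$ episodes. In each it sees a fresh prompt $Z\in\mathbb R^{T\times d}$ of $T$ independent inputs and answers $y\in\{\pm1\}^T$. It is told only whether all $T$ answers are correct.

The learner knows the scalar parameters and may use any randomized adaptive strategy, in any order. Let $e^*(\alpha,s,r,T)$ be the least expected error of its final readout as $D\to\infty$. Every statement holds for both the lower and the upper limit in $D$.

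The symbols $\sim$, $\asymp$ and $o(1)$ refer to a subsequent limit along any sequence of parameters. Terms that vanish as $D\to\infty$ are written $o_D(1)$. Logarithms are natural.

### Compute

The budget constraint is

$$
C_{\rm PT}+C_{\rm SFT}+C_{\rm RL}\le B,\qquad C_{\rm PT}=c_{\rm PT}\alpha,\quad C_{\rm SFT}=\lambda s,\quad C_{\rm RL}=Tr,
$$

with $c_{\rm PT}>0$ fixed and $\lambda\ge1$. After rescaling, the cost model of [1] is the case $\lambda=1$. Larger $\lambda$ accounts for the cost of obtaining labels, which [1] leaves for future work.

Write $e^*(B)$ for the infimum of $e^*$ over allocations, and put $a=a_0\sqrt{c_{\rm PT}}$. As in [1], one budget unit is of order $D^3$ operations. Given the features, our algorithms need only $O(D^2)$ operations for fixed $(\alpha,s,r,T)$.

## 4 Information Rates of SFT and RL

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi=\phi/\Phi$. If $u$ has error $e$, its normalized margin $t=\cot(\pi e)\langle u,z\rangle$ satisfies

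$$
t\sim\mathcal N(0,\cot^2\pi e),\qquad \Pr(y^*=1\mid t)=\Phi(t). \tag{2}
$$

Write $\mathbb E_e$ for expectation over independent copies of this law. Then $\mathbb E_e\Phi(|t|)=1-e$. For integrable $f$, dominated convergence gives

$$
\lim_{e\to0}\frac{\mathbb E_ef(t)}{e}=\mathcal I[f]:=\sqrt{\pi/2}\int_{\mathbb R} f(t)\,dt. \tag{3}
$$

**SFT.** Put $\beta=1-2\epsilon$. A noisy label has Fisher information $j_\epsilon(t)$ about $t$, and we set

$$
j_\epsilon(t)=\frac{\phi(t)^2}{\Phi(t)\Phi(-t)+\epsilon(1-\epsilon)/\beta^2},\qquad W_S(e)=\mathbb E_ej_\epsilon,\qquad J_S=\mathcal I[j_\epsilon].
$$

Clean labels have rate $J_0=\mathcal I[j_0]>J_S$. Define $e_S=e_S(\alpha,s)$ as the positive root of

$$
e_S^2-e_B^2=\frac{e_S}{sJ_S}. \tag{4}
$$

In particular, $1/(sJ_S)\le e_S\le e_B+1/(sJ_S)$. Formally setting $e_B=\epsilon=0$ recovers the classical curve $0.44/s$ [9].

**RL.** Given margins $t=(t_i)$, an answer $y$ succeeds with probability $p_y=\prod_i\Phi(y_it_i)$. The largest trace of the Fisher information of the reward is

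$$
F(t)=\max_y\frac{p_y}{1-p_y}\sum_i\psi(y_it_i)^2,\qquad W_R(e)=\mathbb E_eF(t_1,\dots,t_T).
$$

Let $\Pi_\kappa$ be a Poisson process on $\mathbb R$ of intensity $\kappa\sqrt{\pi/2}$. Define

$$
J_R(\kappa)=\mathbb EF(\Pi_\kappa)/\kappa,\qquad J_R(0)=J_0,\qquad J_R(\infty)=0,
$$

where the maximum is over answers with $p_y>0$. The parameter $\kappa$ is the expected number of mistakes per episode.

**Proposition 1.**

1. Uniformly in $T\ge1$ and $e\le1/4$, we have $W_R(e)\asymp Te(1-e)^T$.
2. If $e\to0$ and $Te\to\kappa\in[0,\infty]$, then $W_R(e)/(Te)\to J_R(\kappa)$.
3. $J_R$ is continuous and strictly decreasing, and $2^{-3/2}\le J_R(\kappa)\exp(\kappa)\le J_0$.

Up to constants, one RL step is therefore worth a clean label multiplied by the episode pass rate.

## 5 Results

**RL closes either all of the gap or none of it.**

**Theorem 1.** Let $\alpha,s\to\infty$, with $T\ge1$ varying arbitrarily. Without RL, $e^*\sim e_S$. Now let $r\to\infty$ as well.

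**(a)** If $\liminf Te_S/\log r>1$, then $e^*\sim e_S$.

**(b)** If $\limsup Te_S/\log r<1$ and $rTe_B\to\infty$, then $e^*\sim e_B$. More precisely, with $p_B=(1-e_B)^T$,

$$
e^*-e_B\asymp\frac1{s+rTp_B}.
$$

If in addition $Te_B\to\kappa<\infty$, then

$$
\boxed{e^*-e_B\sim\frac{1}{2\,[\,sJ_S+rTJ_R(\kappa)\,]}.}
$$

The SFT policy passes with probability about $\exp(-Te_S)$. The threshold is thus the point at which it would collect about one reward per parameter.

### 5.1 Optimal compute budget allocation

**The frontier reduces to a scalar optimization.** With SFT compute $x$ and pretraining compute $y$, equations (1) and (4) give the leading-order SFT error

$$
\bar e(x,y)=\frac{\lambda}{2J_Sx}+\sqrt{\Big(\frac{\lambda}{2J_Sx}\Big)^2+\frac{a^2}{y}}.
$$

Define

$$
\mathcal E(B)=\inf_{x,y>0,\ x+y\le B}
\begin{cases}
a/\sqrt y,& T\bar e(x,y)<\log(B/T),\\
\bar e(x,y),&\text{otherwise.}
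\end{cases}
$$

**Theorem 2.** Suppose $B/\lambda\to\infty$ and $B/T\to\infty$. For every fixed $\eta\in(0,1)$,

$$
(1-o(1))\,\mathcal E((1+\eta)B)\le e^*(B)\le(1+o(1))\,\mathcal E((1-\eta)B).
$$

**Expensive labels produce a cliff.**

**Corollary 1.** Let $\lambda\to\infty$ and $\log\lambda\ll T\ll\lambda\log\lambda$. Put $B_c=\lambda T/(J_S\log\lambda)$, and let $B=bB_c$ with $b>0$ fixed. Then

$$
e^*(B)\sim
\begin{cases}
\lambda/(J_SB),&b<1,\\
a/\sqrt{B-B_c},&b>1.
\end{cases}
$$

For $b>1$, every pipeline that omits SFT or omits RL has error larger by a factor of order at least $\sqrt{\lambda\log\lambda/T}\to\infty$.

Below the cliff, nearly the whole budget buys labels. Above it, the pipeline pays $B_c$ for labels and puts nearly everything else into pretraining. RL causes the drop while needing only a vanishing share of the budget.

**At a fixed label price, finetuning switches abruptly from SFT to RL.** By Proposition 1, there is a unique $\kappa_c\in(0,\infty)$ with $J_R(\kappa_c)=J_S/\lambda$.

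**Theorem 3.** Fix $\lambda\ge1$. Let $B\to\infty$ with $aT/\sqrt B\to\kappa\in[0,\infty]$, and put $J_*=\max\{J_S/\lambda,\ J_R(\kappa)\}$. Then

$$
\boxed{e^*(B)=aB^{-1/2}+(1+o(1))\sqrt{a/J_*}\;B^{-3/4}.}
$$

Call a sequence of allocations optimal if it attains this expansion.

1. Every optimal allocation has $C_{\rm SFT}+C_{\rm RL}\sim B^{3/4}/\sqrt{aJ_*}$.
2. The fraction of this compute spent on RL tends to $1$ if $\kappa<\kappa_c$, and to $0$ if $\kappa>\kappa_c$.
3. Suppose $\kappa<\kappa_c$ and $T/\log B\to\infty$, and put
$$s_{\min}=\frac{T}{J_S\log(B^{3/4}/T)}.$$
For every fixed $\eta\in(0,1)$, some optimal allocation has $s=(1+\eta)s_{\min}$, and none has $s\le(1-\eta)s_{\min}$.

RL is therefore the better purchase when the best pass rate that the representation permits exceeds $\exp(-\kappa_c)$. This critical rate depends only on $\epsilon$ and $\lambda$, and it lies between $J_S/(\lambda J_0)$ and $2^{3/2}J_S/\lambda$.

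For long episodes, the optimal RL share of the total budget is non-monotonic. It is $o(B^{-1/4})$ below $B=(aT/\kappa_c)^2$, jumps to order $B^{-1/4}$ there, and then decays. The rise and fall observed in [1] thus also occurs for optimal learners.

### 5.2 Repeated attempts

Now let the learner try several answers on a prompt, until it succeeds or chooses to move on. Every prompt receives at least one attempt, each attempt costs one episode, and $rd$ bounds the total number of attempts. Define

$$
A(\gamma)=\mathcal I\big[1-\Phi(t)^\gamma-\Phi(-t)^\gamma\big],\qquad c_*=\max_{\gamma\ge1}\frac{A(\gamma)}{\gamma}.
$$

We prove $1/\sqrt2<c_*<1$. Numerically, $c_*\approx0.73$.

**Theorem 4.** Let $\alpha,s,r\to\infty$ in this protocol.

**(a)** If $\liminf c_*Te_S/\log r>1$, then $e^*\sim e_S$.

**(b)** If $\limsup c_*Te_S/\log r<1$ and $rTe_B\to\infty$, then $e^*\sim e_B$.

If instead every prompt is charged the same number of attempts, Theorem 1(a) holds unchanged.

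The gain comes from concentrating attempts on the rare prompts that the current readout finds unusually easy.

## 6 Discussion

In this model each stage has a distinct role for the optimal learner. Pretraining sets the floor, SFT decides whether RL can start, and RL then removes the remaining gap.

Two different pass rates govern RL. The pass rate after SFT only has to exceed roughly $1/r$ for RL to work. At a fixed label price, the best attainable pass rate has to exceed a constant for RL to be worth buying.

**Limitations:** The dimension diverges before the budget, so the constants need not describe the finite-budget experiments of [1], whose update rules we do not analyse. The encoder is frozen PCA of fixed width, steps are independent, RL prompts are distinct from SFT inputs, and the budget split is chosen in advance. The algorithms assume whitened features. We do not resolve the window $Te_S\sim\log r$. The exponents depend on the pretraining law (1) and are not predictions for language models. For example, [2] reports an increasing RL share over the budgets it studies.

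## References

[1] N. Patel, J. H. Lee, B. Confavreux, A. Saxe. An analytical model of compute-limited multistage training pipelines. arXiv:2611.13276, 2026.

[2] J. Shen et al. Understanding reasoning from pretraining to post-training. arXiv:2607.16097, 2026.

[3] J. Wang et al. Scaling near-optimal SFT-RL annotation budget allocation from small to large LLMs. arXiv:2609.01573, 2026.

[4] A. Buna, F. Liu, P. Rebeschini. Compute-optimal pretrain–fine-tune in ridge gradient descent. arXiv:2609.16262, 2026.

[5] N. Patel et al. The RL perceptron: generalisation dynamics of policy learning in high dimensions. arXiv:2306.10404, 2023.

[6] D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? COLT, 2025.

[7] A. Mousavi-Hosseini, M. A. Erdogdu. Post-training with policy gradients: optimality and the base model barrier. arXiv:2603.06957, 2026.

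[8] R. Sanchez-Corcuera et al. RL can only reinforce what it sees succeed. arXiv:2611.26084, 2026.

[9] M. Opper, D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. Phys. Rev. Lett. 66, 1991.

[10] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS 116, 2019; arXiv:1708.03395.

[11] S. Rangan. Generalized approximate message passing for estimation with random linear mixing. ISIT, 2011.

[12] A. Javanmard, A. Montanari. State evolution for general approximate message passing algorithms, with applications to spatial coupling. Information and Inference 2, 2013.

[13] O. Kinouchi, N. Caticha. Optimal generalization in perceptrons. J. Phys. A 25, 1992.

[14] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 1995.

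[15] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica 19, 1999.

[16] E. Arıkan. An inequality on guessing and its application to sequential decoding. IEEE Trans. Inf. Theory 42, 1996.

## A Reduction to a probit teacher

Let $\ell_1,\dots,\ell_d$ be the squared cosines of the principal angles between the ranges of $P$ and $M_s$, and put

$$
L=\operatorname{diag}\Big(\frac{\ell_i}{\Delta+(1-\Delta)\ell_i}\Big).
$$

In the principal bases, the covariance between the signal coordinates of $x$ and $z$ is $L^{1/2}$. Writing $w\sim\mathcal N(0,I_d)$ for the teacher's coordinates, we get

$$
y^*=\operatorname{sgn}(\langle\theta,z\rangle+\sigma_wg),\qquad
\theta=\frac{L^{1/2}w}{\|L^{1/2}w\|},\qquad
\sigma_w=\frac{\|(I-L)^{1/2}w\|}{\|L^{1/2}w\|},
$$

where $g$ is an independent standard normal. Almost surely as $D\to\infty$,

$$
\operatorname{tr}L/d\to\chi=\cos^2\pi e_B,\qquad \limsup\|I-L\|_{\rm op}\le C/\alpha. \tag{5}
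$$

The operator bound is the Davis–Kahan estimate in the large-$\alpha$ appendix of [1]. The limit exists because, for $\alpha\ge\alpha_0$, the sample spectrum has a gap. Then $P$ is a continuous function of $\Sigma^{1/2}Q\Sigma^{1/2}$, where the Wishart matrix $Q$ is asymptotically free from $M_s$.

We condition on pretraining data satisfying (5). Then $\sigma_w\to\sigma:=\tan\pi e_B$ in probability. Up to $o_D(1)$, a readout at angle $\vartheta$ from $\theta$ has error $e$ given by

$$
\cos\pi e=\cos\vartheta\cos\pi e_B,\qquad
\sin^2\vartheta=\frac{\sin^2\pi e-\sin^2\pi e_B}{\chi},\qquad
\sin^2\vartheta+\sigma^2=\frac{\sin^2\pi e}{\chi}. \tag{6}
$$

We often use $\sin^2\pi e-\sin^2\pi e_B\sim\pi^2(e^2-e_B^2)$ as $e\to0$.

## B Proof of Proposition 1

Write $f_i(y)=p_y\psi(y_it_i)^2/(1-p_y)$ and $\pi_i=\prod_{k\ne i}\Phi(|t_k|)$. Since $1-p_y\ge\Phi(-y_it_i)$, every answer has $f_i\le j_0(t_i)\pi_i$. The greedy answer $y=\operatorname{sgn}t$ has $f_i\ge\phi(t_i)^2\pi_i$. Hence

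$$
T(1-e)^{T-1}\,\mathbb E_e\phi^2\le W_R(e)\le T(1-e)^{T-1}\,\mathbb E_ej_0. \tag{7}
$$

This proves part 1, and part 2 for $\kappa=\infty$.

If $\kappa=0$, then $\pi_1\to1$ in probability, independently of $t_1$. For fixed $t_1$, the greedy $f_1$ therefore tends to $j_0(t_1)$. Fatou's lemma and (7) give the limit $J_0$.

Let $0<\kappa<\infty$. By (3), the margins converge to $\Pi_\kappa$ on compact sets. Let $F_K$ be $F$ computed from the points in $[-K,K]$, and let $p$ be the success probability of its maximizer on those points. Put $p_{\rm out}=\prod_{|t_i|>K}\Phi(|t_i|)$.

Deleting a point increases every remaining $f_i$. Conversely, we may answer greedily outside $[-K,K]$. Thus, when that interval contains a point,

$$
F_K\,\frac{p_{\rm out}(1-p)}{1-p\,p_{\rm out}}\le F\le F_K+\sum_{|t_i|>K}j_0(t_i).
$$

As $K\to\infty$, the last sum and $1-p_{\rm out}$ tend to zero in mean, uniformly along the sequence and for $\Pi_\kappa$. Also $1-p\ge\Phi(-\min_i|t_i|)$, and this minimum is tight. So $F$ converges in law to $F(\Pi_\kappa)$. The bound $F\le\sum_ij_0(t_i)$ gives bounded second moments, which proves part 2.

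Part 2 holds along every sequence, so a diagonal argument gives continuity of $J_R$. The bounds in part 3 follow from (7) and $\mathcal I[\phi^2]=2^{-3/2}$.

Finally, the maximum defining $F(\Pi_\kappa)$ is attained, because $\sum_yp_y\sum_i\psi(y_it_i)^2=\sum_ij_0(t_i)<\infty$. Fix a maximizer and keep each point independently with probability $\varrho<1$. Each term survives with probability $\varrho$, and it then strictly increases almost surely. Thus $\mathbb EF(\Pi_{\varrho\kappa})>\varrho\,\mathbb EF(\Pi_\kappa)$, which is strict monotonicity. ∎

## C SFT with side information

### C.1 Known results

In the *ideal model*, $\theta$ is uniform on the unit sphere and the labels are $\operatorname{sgn}(\langle\theta,z\rangle+\sigma g)$, flipped with probability $\epsilon$. Define $e(q)$ by $\cos\pi e(q)=\sqrt q\cos\pi e_B$. Put $h(e)=\mathbb E_eH_b(\epsilon+\beta\Phi(t))$, where $H_b$ is binary entropy. We use two known results, specialized to a Gaussian prior and this channel.

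**Entropy** [10, Theorem 1]. The entropy of $sd$ labels given their inputs, divided by $d$, converges to

$$
\mathcal H(s)=\min_{0\le q<1}\Big\{s\,h(e(q))-\frac q2-\frac12\log(1-q)\Big\}. \tag{8}
$$

**State evolution** [11, 12; 10, §2.4]. The $k$th GAMP iterate has limiting cosine $\sqrt{q_k}$ with $\theta$, where $q_0=0$ and

$$
\frac{q_{k+1}}{1-q_{k+1}}=\frac{sW_S(e(q_k))}{1-q_k+\sigma^2}. \tag{9}
$$

The right side is $-2s\,\partial_qh(e(q))$ at $q_k$, and it is nondecreasing in $q_k$ [10, Appendix B.2]. Hence $q_k$ increases to a fixed point. Every minimizer in (8) is interior, so it is also a fixed point.

These results are stated for a teacher $X/\sqrt d$ with $X\sim\mathcal N(0,I_d)$. Normalizing that teacher, or replacing $\sigma$ by $\sigma_w$, changes only $o_D(1)d$ labels in expectation. This does not affect (8). Nor does it affect the limit of any fixed iterate, because the output nonlinearity is bounded and Lipschitz and the input nonlinearity is linear. This GAMP is rotation equivariant, so (9) also applies to the actual model.

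**Lemma 1.** As $\alpha,s\to\infty$, every fixed point of (9) has $e=e(q)$ satisfying

$$
e^2-e_B^2\sim e/(sJ_S). \tag{10}
$$

In particular $e\sim e_S$, and GAMP attains (10) with enough iterations.

*Proof.* We have $W_S(e)\ge ce$ on $(0,1/2]$. By (6), a fixed point has $q/(1-q)\ge c's$, so $q\to1$ and $e\to0$. Again by (6), the fixed-point equation reads

$$
\sin^2\pi e-\sin^2\pi e_B=\frac{q\sin^2\pi e}{sW_S(e)}.
$$

Now apply (3). ∎

### C.2 A small amount of advice does not help

**Lemma 2.** Let $\mathcal D$ consist of $sd$ ideal examples, and let $M$ be any random variable with $\limsup_DI(\theta;M\mid\mathcal D)/d\le\iota$. Suppose $\alpha,s\to\infty$ and $\iota\to0$. For fixed $\eta\in(0,1)$ and any estimator $u(\mathcal D,M)$,

$$
p:=\limsup_D\Pr\big(\operatorname{err}(u)\le(1-\eta)e_S\big)\to0 .
$$

*Proof.* Append the indicator of this event to $M$, at a cost of one bit. Fix $\delta>0$ and draw $\delta sd$ fresh examples $(z',y')$. Let $q'$ minimize (8) at $(1+\delta)s$.

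Using $q'$ as a test point for $\mathcal H(s)$ gives $\mathcal H((1+\delta)s)-\mathcal H(s)\ge\delta s\,h(e(q'))$. The fresh examples are independent of $(\mathcal D,M)$ given $\theta$, so

$$
\frac{H(y'\mid z',\mathcal D,M)}{\delta sd}\ge h(e(q'))-\frac{\iota}{\delta s}-o_D(1). \tag{11}
$$

By Lemma 1 and (4), $e(q')\ge(1-o(1))e_S/(1+\delta)$.

The left side of (11) is at most the expected log loss of any predictor based on $(\mathcal D,M)$. Predict the label $+1$ with probability $\epsilon+\beta\Phi(\cot(\pi\hat e)\langle v,z\rangle)$. On the event in the lemma, take $(v,\hat e)=(u,(1-\eta)e_S)$. Otherwise take the GAMP readout and its limiting error.

This predictor has loss $h(\hat e)$ when $\operatorname{err}(v)=\hat e$. Its loss is continuous and increasing in $\operatorname{err}(v)$, by (2) and because its log odds have the sign of $\langle v,z\rangle$.

By (3), $h(e)=H_b(\epsilon)+(k+o(1))e$ for a constant $k>0$. Therefore

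$$
\frac{(1-o(1))ke_S}{1+\delta}-\frac{\iota}{\delta s}\le(1+o(1))ke_S(1-\eta p).
$$

Since $1/s\le J_Se_S$, we obtain $\eta p\le\delta+J_S\iota/(k\delta)+o(1)$. Take the limit, and then let $\delta\to0$. ∎

## D The barrier: proof of Theorem 1(a)

### D.1 Every answer rule effectively uses few directions

For a subspace $V\subset\mathbb R^d$, let $e_V$ be the least error of a readout in $V$, with $e_{\{0\}}=1/2$.

**Lemma 3.** Let $\mathsf a$ map prompts to a finite set $\mathcal A$. For every $K\ge1$ there is a subspace $V$ of dimension at most $K$, depending only on $\mathsf a$ and $K$, with the following property. For every teacher and every payoff $G:\mathcal A\times\{\pm1\}^T\to[-1,1]$,

$$
\mathbb E\,G(\mathsf a(Z),y^*)\le\mathbb E_{e_V}\max_{b\in\mathcal A}\sum_yp_yG(b,y)+\sqrt{|\mathcal A|/K}.
$$

*Proof.* Let $P_V$ project onto $V$, and put $g_b^V=\Pr(\mathsf a(Z)=b\mid ZP_V)$. The energy $\sum_b\mathbb E(g_b^V)^2$ lies in $[0,1]$ and increases with $V$. Starting from $\{0\}$, add a direction whenever one raises the energy by more than $1/K$. This stops within $K$ steps.

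For any teacher, put $V'=V+\mathbb R\theta$. By Pythagoras, $\sum_b\mathbb E(g_b^{V'}-g_b^V)^2\le1/K$. The function $G_b=\mathbb E[G(b,y^*)\mid Z]$ depends only on $Z\theta$. Cauchy–Schwarz therefore gives

$$
\mathbb E\,G(\mathsf a(Z),y^*)=\sum_b\mathbb E[g_b^{V'}G_b]\le\sum_b\mathbb E[g_b^VG_b]+\sqrt{|\mathcal A|/K}.
$$

The last sum is at most $\mathbb E\max_b\mathbb E[G(b,y^*)\mid ZP_V]$. Given $ZP_V$, the labels follow (2) for the readout in direction $P_V\theta$, whose error is $e_V$. ∎

Choosing directions from a fixed countable dense set makes $V$ a measurable function of the rule. The conclusion extends to all teachers by continuity.

### D.2 The stopped learner

GAMP gives $e^*\le(1+o(1))e_S$. For the lower bound, give the learner all its SFT data at the start. Fix a small $\eta>0$ with $Te_S\ge(1+4\eta)\log r$ eventually, and put $\zeta=r^{-1-\eta}$.

Given the history and the random seed, the learner's behaviour on prompt $\mu$ is an answer rule. Let $V_\mu$ be its subspace from Lemma 3, with $K$ large enough that the remainder is at most $\zeta$. This $K$ does not depend on $d$.

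Call the prompt *poor* if $e_{V_\mu}>(1-\eta)e_S$. On a poor prompt,

$$
\Pr(\text{reward}\mid\text{history},w)\le(1-e_{V_\mu})^T+\zeta\le2\zeta. \tag{12}
$$

The expected number of rewards on poor prompts is therefore $O(dr^{-\eta})$.

Stop the learner at its $k$th reward, where $k=\lceil dr^{-\eta/2}\rceil$. The stopped reward string, padded with zeros, has at most $k$ ones among $rd$ positions. Its entropy is at most

$$
k\log(3rd/k)=O(dr^{-\eta/2}\log r). \tag{13}
$$

Let $\mathcal B$ be the event that the stopped run contains a prompt that is not poor, or that it finishes unstopped with error at most $(1-\eta)e_S$. We show that $\limsup_D\Pr(\mathcal B)\to0$.

Rotate all features by an independent Haar matrix $O$. Then $\tilde\theta=O\theta$ is uniform. Replacing $\sigma_w$ by $\sigma$ in the SFT labels gives an ideal dataset $\mathcal D$. Let the advice $M$ contain the following.

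1. **The matrix $O$.** It is independent of $\mathcal D$ given $\tilde\theta$. By data processing and (5),
$$I(\tilde\theta;O\mid\mathcal D)\le I(\tilde\theta;O)\le\mathrm{KL}\big(\mathcal N(0,L)\,\|\,\mathcal N(0,I)\big)=O(d/\alpha^2).$$
2. **The rotated RL prompts and the seed.** These are independent of $(\tilde\theta,O,\mathcal D)$.
3. **The positions where the ideal and actual SFT labels differ.** Their entropy is $o_D(1)d$.
4. **The stopped reward string**, with entropy bounded by (13).
5. **A pointer to a good readout.** If some prompt is not poor, record its index $\mu$ and the best point of a sufficiently fine net of the unit sphere of $V_\mu$. This takes $O(\log d)$ bits.

From $(\mathcal D,M)$ we can replay the stopped run. On $\mathcal B$ we can therefore output a readout whose ideal error is at most $(1-\eta/2)e_S+o_D(1)$. The advice has $\iota=O(\alpha^{-2}+r^{-\eta/2}\log r)\to0$, so Lemma 2, applied with $\eta/3$, proves the claim.

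Outside $\mathcal B$, stopping requires $k$ rewards on poor prompts. By Markov's inequality this has probability $O(r^{-\eta/2})$. With probability tending to one, the original learner is thus never stopped and has error above $(1-\eta)e_S$. Let $\eta\to0$.

Without RL, the same proof needs only items 1–3. ∎

## E The lower bound near the floor

**Lemma 4.** Let $W=sW_S(e_B)+rW_R(e_B)$. If $\alpha\to\infty$ and $W\to\infty$, then

$$
e^*-e_B\ge(1-o(1))\frac{e_B}{2W}.
$$

*Proof.* Let $\mathcal S$ be the gradient in $w$ of the log joint density of $w$ and the transcript. The learner's choices contribute nothing to it. Hence $\mathcal S$ is $-w$ plus one martingale difference for each SFT example and each episode.

Put $\nu=\|(I-L)^{1/2}w\|$. The true margins are $t_i=\langle L^{1/2}w,z_i\rangle/\nu$, and

$$
\nabla_wt_i=\frac{L^{1/2}z_i}{\nu}-\frac{t_i(I-L)w}{\nu^2}.
$$

Let $S$ be the score of an episode's reward with respect to $t$. The episode's term in $\mathcal S$ has norm at most $\|S\|(\|Z\|_{\rm op}+\|t\|)/\nu$. Whatever the answer, the conditional mean of $\|S\|^2$ is at most $F(t)$.

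The function $F$ is bounded and continuous, and $(\|Z\|_{\rm op}+\|t\|)^2/\nu^2\to1/(1-\chi)$ in $L^1$. Uniform integrability holds because, by (5), a positive fraction of the eigenvalues of $I-L$ stay away from zero. SFT examples are treated in the same way, with $j_\epsilon$ in place of $F$. Thus

$$
\limsup_D\frac{\mathbb E\|\mathcal S\|^2}{d}\le\mathcal J:=1+\frac{W}{1-\chi}\sim\frac{W}{\pi^2e_B^2}.
$$

Let $u$ be the output and set $R=e_BW^{-1/4}$. Put

$$
\omega=\min\{1,R/\|u-\theta\|\},\qquad f=\omega\,(u-\theta),\qquad m=\mathbb E\|f\|^2.
$$

The Jacobian of $f$ with respect to $u-\theta$ is $\omega I$ minus a matrix of rank and norm at most one. The Jacobian of $\theta$ with respect to $w$ is $(I-\theta\theta^\top)L^{1/2}/\|L^{1/2}w\|$. Integrating by parts in $w$, and using $\operatorname{tr}L^{1/2}\ge\operatorname{tr}L$, gives

$$
\mathbb E\langle f,\mathcal S\rangle=-\mathbb E\operatorname{div}_wf\ge\sqrt{\chi d}\,\big(\mathbb E\omega-o_D(1)\big).
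$$

Since $\omega\ge1-\|f\|^2/R^2$, Cauchy–Schwarz yields

$$
\sqrt\chi\,(1-m/R^2)\le\sqrt{m\mathcal J}+o_D(1).
$$

Now $R^2\mathcal J\to\infty$ and $\chi\to1$, so $m\ge(1-o(1))/\mathcal J$.

By (6), the excess error increases with $\|u-\theta\|$. For $\|u-\theta\|\le R=o(e_B)$ it equals $(1+o(1))\|u-\theta\|^2/(2\pi^2e_B)$. Its mean is therefore at least $(1-o(1))m/(2\pi^2e_B)$, as claimed. ∎

## F The algorithm: proof of Theorem 1(b)

### F.1 One batch

Suppose the current readout $u$ has error converging in probability to $e\in(e_B,1/2)$. On each prompt of a fresh batch, compute $t=\cot(\pi e)Zu$ and choose the answer as a function of $t$. Let $S$ be the score of the feedback with respect to $t$ under (2), with the answer held fixed. Treat an SFT example as a prompt of length one.

An SFT example has $\mathbb E_e\|S\|^2=W_S(e)$. An episode whose answer attains $F(t)$ has $\mathbb E_e\|S\|^2=W_R(e)$.

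**Lemma 5.** Suppose the batch has size proportional to $d$ and $\sum\mathbb E_e\|S\|^2=Wd$. Put $G=\sum(I-uu^\top)Z^\top S$. A normalized combination of $u$ and $G/d$, with deterministic coefficients, has error converging in probability to $e'$, where

$$
\frac1{\sin^2\pi e'-\sin^2\pi e_B}=\frac1{\sin^2\pi e-\sin^2\pi e_B}+\frac W{\sin^2\pi e}. \tag{14}
$$

*Proof.* Write $\theta=u\cos\vartheta+v\sin\vartheta$ with $v\perp u$, and put $\tau^2=\sin^2\vartheta+\sigma^2$. In the limit,

$$
y_i^*=\operatorname{sgn}(t_i+n_i),\qquad n_i=(\sin\vartheta\,\langle v,z_i\rangle+\sigma g_i)/\tau,
$$

and the $n_i$ are independent standard normals.

Differentiating their density gives $S=\mathbb E[n\mid t,\text{feedback}]$. Hence $\mathbb E[S_i\langle v,z_i\rangle]=(\sin\vartheta/\tau)\,\mathbb ES_i^2$. Also $S_i$ is a conditional average of $y_i^*\psi(y_i^*t_i)$, so $|S_i|\le1+|t_i|$. The law of large numbers therefore gives $\langle v,G\rangle/d\to W\sin\vartheta/\tau$.

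The input components orthogonal to $u$ and $v$ are independent of all scores. The corresponding part of $G$ is thus conditionally Gaussian, and its squared norm divided by $d^2$ tends to $W$.

The projection of $\theta$ onto the span of $u$ and $G/d$ consequently has deterministic limiting coefficients. Its angle $\vartheta'$ from $\theta$ satisfies

$$
\sin^2\vartheta'=\frac{\sin^2\vartheta}{1+W\sin^2\vartheta/\tau^2}.
$$

Substituting (6) gives (14). ∎

### F.2 Warm start, descent and final batch

By hypothesis, there is $\eta>0$ such that $(1-e)^{-T}\le r^{1-\eta}$ for all $e\le(1+o(1))e_S$. In particular $rp_B\to\infty$.

Put $x_0=\min\{1/T,e_B\}$. Then $rTp_Bx_0\to\infty$: when $Te_B\ge1$ this quantity is $rp_B$, and otherwise it is at least $c\,rTe_B$. We can therefore choose $x$ with

$$
1/(rTp_B)\ll x\ll x_0 .
$$

**Warm start.** Run GAMP on $s_0d$ examples, where $s_0=\min\{s,1/x\}=o(rTp_B)$. If $s_0=1/x$, then (10) gives excess error $O(x)$, and we skip the descent. Otherwise the error is $(1+o(1))e_S$.

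**Descent.** While $e-e_B>x$, apply Lemma 5 to an RL batch with

$$
W=\frac{\sin^2\pi e}{\sin^2\pi e-\sin^2\pi e_B}\le\frac{Ce}{e-e_B}.
$$

This halves $\sin^2\pi e-\sin^2\pi e_B$, so it multiplies $e-e_B$ by at most $3/4$. By Proposition 1, the number of episodes per dimension in this step is at most

$$
\frac{C}{T(e-e_B)(1-e)^T}.
$$

Sum these bounds as geometric series. Steps with $e-e_B>1/T$ cost $O(r^{1-\eta})$ in total. The other steps have $(1-e)^T\ge cp_B$, and cost $O(1/(Txp_B))$ in total. Both totals are $o(r)$.

**Final batch.** Now $e\sim e_B$ and $T(e-e_B)\to0$. Use all remaining examples and episodes in one batch. By (3) and Proposition 1, its information is

$$
W'=(s-s_0)W_S(e)+(r-o(r))W_R(e)\asymp e_B(s+rTp_B)\to\infty .
$$

If $Te_B\to\kappa<\infty$, then $W'\sim e_B(sJ_S+rTJ_R(\kappa))$.

Equation (14) gives $e'-e_B\le(1+o(1))e_B/(2W')$. The quantity $W$ in Lemma 4 satisfies the same two estimates as $W'$, so the upper and lower bounds match. ∎

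## G Compute allocation

We use that $e^*$ is nonincreasing in $s$ and $r$, and that $e^*\ge e_B\ge c/\sqrt\alpha$. Case distinctions are made along subsequences.

### G.1 Proof of Theorem 2

The function $\bar e$ decreases in both arguments, and $\bar e(kx,ky)\le\bar e(x,y)/\sqrt k$ for $k\ge1$.

*Upper bound.* Take $(x,y)$ attaining $\mathcal E((1-\eta)B)$ up to a factor $1+o(1)$. Spend $x+\eta B/3$ on SFT, $y+\eta B/3$ on pretraining, and $\eta B/3$ on RL. Then $\alpha$, $s$, $r$ and $rTe_B$ all diverge, $\log r\sim\log(B/T)$, and

$$
e_S\le(1+o(1))\,\bar e(x,y)/\sqrt{1+\eta/3}.
$$

In the first branch of $\mathcal E$, Theorem 1(b) gives error at most $(1+o(1))a/\sqrt y$. In the second, GAMP gives error at most $\bar e(x,y)$.

*Lower bound.* The upper bound tends to zero, so we need only consider allocations with $\alpha\to\infty$. Let $y$ be the pretraining spend. Increase the SFT spend by $\eta B/2$, call the result $x$, and increase the RL spend to $B$. With $k=(1+\eta)/(1+\eta/2)$, the pair $(kx,ky)$ is feasible for $\mathcal E((1+\eta)B)$.

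If this pair lies in the first branch, then $\mathcal E((1+\eta)B)\le a/\sqrt y\sim e_B\le e^*$.

Otherwise $T\bar e(x,y)\ge\sqrt k\log r$. Theorem 1(a) then gives $e^*\sim\bar e(x,y)\ge\mathcal E((1+\eta)B)$. ∎

### G.2 Proof of Corollary 1

The hypotheses give $B/\lambda\to\infty$, $\log(B/T)\sim\log\lambda$ and $B^{-1/2}\ll(\log\lambda)/T$. Moreover,

$$
\bar e(x,y)\ge\frac{\lambda}{J_Sx}=\frac{B_c}{x}\cdot\frac{\log\lambda}{T},
$$

with asymptotic equality whenever $y\asymp B$.

The first branch of $\mathcal E$ therefore requires $x\ge(1-o(1))B_c$. It is available when $x\ge(1+\delta)B_c$ for fixed $\delta>0$ and $y\asymp B$. Hence $\mathcal E(B)\sim\lambda/(J_SB)$ for $b<1$, and $\mathcal E(B)\sim a/\sqrt{B-B_c}$ for $b>1$. Apply Theorem 2 and let $\eta\to0$.

Without RL, Theorem 1 gives error at least $(1-o(1))\lambda/(J_SB)$. Without SFT, give the learner $s=B_c/(2\lambda)$ for free, raise $r$ to $B/T$, and apply Theorem 1(a). Both errors are of order at least $(\log\lambda)/T$. ∎

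### G.3 Proof of Theorem 3

Write $C=C_{\rm SFT}+C_{\rm RL}$. If $C=O(B^{3/4})$ and the rest is spent on pretraining, (1) gives

$$
e_B=aB^{-1/2}+\frac{aC}{2B^{3/2}}+O(B^{-1}),\qquad Te_B\to\kappa. \tag{15}
$$

*Upper bound.* Take $C=B^{3/4}/\sqrt{aJ_*}$. If $\kappa\ge\kappa_c$, spend it all on SFT and use (10). If $\kappa<\kappa_c$, take $s=B^{2/3}$ and spend the remainder on RL. Then $Te_S=O(1)$, $r\ge cB^{1/4}$ and $rTe_B\asymp B^{1/4}$, so Theorem 1(b) applies. In both cases the excess over $e_B$ is $(1+o(1))/(2J_*C)$, which gives the stated expansion.

*Lower bound.* Any allocation with error $aB^{-1/2}+O(B^{-3/4})$ has $B-C_{\rm PT}=O(B^{3/4})$, because $e^*\ge e_B$. Add $B^{2/3}$ to $s$ for free, so that Lemma 4 applies. With Proposition 1 and (15), the error is at least

$$
aB^{-1/2}+\frac{aC}{2B^{3/2}}+\frac{1-o(1)}{2\,[\,C_{\rm SFT}J_S/\lambda+C_{\rm RL}J_R(\kappa)+o(B^{3/4})\,]}-O(B^{-1}).
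$$

The bracket is at most $J_*C+o(B^{3/4})$, so the arithmetic–geometric mean inequality proves the expansion. Asymptotic equality forces $C\sim B^{3/4}/\sqrt{aJ_*}$. It also forces a vanishing share for the strictly less efficient stage. This proves parts 1 and 2.

*Part 3.* Here $T=O(\sqrt B)$ and $s_{\min}\to\infty$. Parts 1 and 2 give $\log r\sim\log(B^{3/4}/T)\to\infty$.

For $s=(1+\eta)s_{\min}$, we have $Te_S\le O(1)+T/(sJ_S)\sim(\log r)/(1+\eta)$. Theorem 1(b) applies, and the SFT cost is $o(B^{3/4})$, so the allocation is optimal.

For $s\le(1-\eta)s_{\min}$, raise $s$ to this bound. Then $Te_S\ge(1-o(1))(\log r)/(1-\eta)$. Theorem 1(a) gives error at least $(\log r)/T\gg B^{-1/2}$, so the allocation is not optimal. ∎

## H Repeated attempts: proof of Theorem 4

### H.1 The constant

The function $A$ is smooth and strictly concave on $(0,\infty)$. Since $\int\Phi(t)\Phi(-t)\,dt=\pi^{-1/2}$, we have $A(1)=0$ and $A(2)/2=A(3)/3=1/\sqrt2$. So $c_*>1/\sqrt2$, and it is attained at some $\gamma_*\in(2,3)$ with $A'(\gamma_*)=c_*$. Concavity also gives $A(\gamma_*)\le\sqrt2(\gamma_*-1)$, whence $c_*<2\sqrt2/3<1$.

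By (3), for fixed $\gamma>0$ and $e\to0$,

$$
\mathbb E_e\sum_yp_y^\gamma=\exp\big(-(A(\gamma)+o(1))Te\big). \tag{16}
$$

For $\gamma>1$, the left side decreases in $e$.

### H.2 Lower bound

An action is now a nonempty ordered list of distinct answers. Fix the margins and put $H=\sum_yp_y\mathbf 1\{p_y>\zeta\}$. We claim that a list with success probability $p$ and expected number of attempts $N$ satisfies

$$
p\le4H+8\zeta N. \tag{17}
$$

Suppose $p>4H$, and take the shortest initial segment of the list with mass at least $p/2$. Each of its entries is tried with probability at least $1/2$. Its entries with $p_y\le\zeta$ carry mass at least $p/4$, so there are at least $p/(4\zeta)$ of them. Thus $N\ge p/(8\zeta)$, proving (17).

Choose a small $\eta$ with $c_*Te_S\ge(1+4\eta)\log r$, and put $\zeta=r^{-1-\eta}$. On a poor prompt, (16) gives

$$
\mathbb E_{e_V}H\le\zeta^{1-\gamma_*}\,\mathbb E_{e_V}\sum_yp_y^{\gamma_*}\le\zeta .
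$$

Apply Lemma 3 to a rescaling of the payoff $\mathbf 1\{\text{success}\}-8\zeta\cdot\text{attempts}$, with $K$ large enough that the remainder is at most $\zeta$. Every prompt receives an attempt, so on a poor prompt

$$
\Pr(\text{reward}\mid\text{history},w)\le13\zeta\;\mathbb E[\text{attempts}\mid\text{history},w].
$$

This replaces (12), and the rest of Appendix D is unchanged.

If every prompt is charged $n$ attempts, a list succeeds with probability at most $n\max_yp_y$. The bound (12) then holds per attempt, which proves the last assertion of the theorem.

### H.3 Upper bound

Let $e\to0$ and $\kappa=Te\to\infty$. Try the greedy answer, and then every answer with $p_y\ge\exp(-c_*\kappa)$. By (16), the expected length of this list is at most

$$
1+\exp(\gamma_*c_*\kappa)\,\mathbb E_e\sum_yp_y^{\gamma_*}=\exp(o(\kappa)).
$$

The feedback is $y^*$ if it is on the list, and failure otherwise. Lemma 5 holds for this feedback with the same proof.

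On success, $S_i^2=\psi(y_i^*t_i)^2$. Put $X=-\sum_{i\ge2}\log\Phi(y_i^*t_i)$. Since $-\log\Phi(-1)<2$,

$$
\mathbb E_e\|S\|^2\ge T\,\mathbb E_e\big[\psi(y_1^*t_1)^2;\,|t_1|\le1\big]\Pr(X\le c_*\kappa-2)\ge c\kappa\Pr(X\le c_*\kappa-2).
$$

By (16), $\kappa^{-1}\log\mathbb E\exp(-(\gamma-1)X)\to-A(\gamma)$. The limit is differentiable, so Chernoff bounds give $X/\kappa\to A'(\gamma)$ in probability under the law tilted by $\exp(-(\gamma-1)X)$. For $\gamma>\gamma_*$ we have $A'(\gamma)<c_*$, and undoing the tilt gives

$$
\Pr(X\le c_*\kappa-2)\ge\exp\big(-\kappa[A(\gamma)-(\gamma-1)A'(\gamma)+o(1)]\big).
$$

As $\gamma\downarrow\gamma_*$, the rate $A(\gamma)-(\gamma-1)A'(\gamma)$ tends to $c_*$. Hence, for every $\eta>0$, there is $K$ such that the information per expected attempt is at least $\exp(-(c_*+\eta)Te)$ whenever $e$ is small and $Te\ge K$.

Choose $\eta$ so that $(c_*+\eta)Te\le(1-\eta)\log r$ for $e\le(1+o(1))e_S$, and fix $\delta\in(0,1)$. Start from GAMP on all SFT data. Run the halving steps of Appendix F with these lists while $Te\ge K$ and $e-e_B\ge\delta e_B$.

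Each step needs $W\le C/\delta$. By the law of large numbers it uses $O(r^{1-\eta}/\delta)$ attempts per dimension. The excess error starts at $O((\log r)/T)$ and stays above $\delta K/(2T)$ during these steps, so there are $O(\log\log r)$ of them for fixed $\delta$. Their total cost is $o(r)$.

At the end, either $e\le(1+\delta)e_B$ or $Te<K$. In the second case $(1-e)^{-T}$ is bounded, and the single-attempt descent of Appendix F reaches $(1+o(1))e_B$. Letting $\delta\to0$ completes the proof. ∎
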